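# Stability of Large Barrier Mode Systems with Redundant Tasks: Locking and a Transition at $s\asymp k^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—A job in barrier execution mode can start only when $k$ of the $s$ workers are free at once. In a 1-barrier $(s,k,l)$ system each worker is released when its task ends, and the stragglers are cancelled once $l$ tasks have finished. The stability limit of this system has so far been obtained only numerically, for exponential tasks.

We determine it asymptotically as $s\to\infty$, for job widths ranging from constant to proportional to $s$. We assume iid task times with a finite mean and a density of bounded variation. We also assume that $l\ge2$, that $l/k$ converges in $(0,1)$, and that the density is continuous and positive at the corresponding quantile. When $s/k\to r$, the limit is given by a rounding formula for all but countably many $r$. For $k\ll s\ll k^{3/2}$, the number of workers lost to the barrier is, up to $o(k)$, an explicit triangular wave between $l/2$ and $k-l/2$. For $s\gg k^{3/2}$ the wave disappears and the loss is $(k-1)/2+o(k)$. At the critical scale the limit is described by a family of functions that does not depend on the task distribution. Without redundancy there is no such transition.

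## I. Introduction

A parallel system runs **jobs**, each made of $k$ **tasks**, on $s$ **workers**. Under a **start barrier** the tasks of a job must begin together, so free workers wait until $k$ of them have accumulated. In a **1-barrier** system this is the only constraint. In a **2-barrier** system the workers are also held until the job departs. Distributed training often adds **redundancy**: the job departs when $l$ tasks have finished, and the others are cancelled [2]. Walker and Fidler [1] call this an $(s,k,l)$ system.

For exponential tasks, they found the maximum stable load of 2-barrier systems, and of 1-barrier systems without redundancy. For the 1-barrier $(s,k,l)$ system they had no formula, and solved a Markov chain on integer partitions numerically. They observed that the utilization fluctuates with $s$ before settling toward its value without redundancy. This leaves open what the stability limit is, how it depends on the task distribution, and where the fluctuations end.

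In this paper we answer these questions for large systems, under the regularity assumptions in Section II-B. We measure the cost of the barrier by the **loss** $L$, the mean number of idle workers under permanent backlog. Since $0\le L<k$ always holds, the problem is to find $L$ up to $o(k)$.

The answer comes from comparing two time scales. A job frees $l$ workers gradually and $k-l$ workers at one instant. That instant is an order statistic, with standard deviation of order $k^{-1/2}$. The time between consecutive starts is of order $k/s$. If $s\ll k^{3/2}$, cancellations are precise enough to lock the start rate to integer multiples of the inverse job duration. The throughput then has plateaus, along which up to $k-l$ extra workers gain asymptotically nothing. If $s\gg k^{3/2}$, cancellations are scattered over many starts, and the number of idle workers becomes uniformly distributed. We prove both statements and identify the limit in between.

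### A. Earlier Work on Simultaneous Starts

*1) Independent release:* Green [3] analyzed simultaneous starts with independent exponential releases. Federgruen and Green [4] gave approximations for general service times. Afanaseva et al. [5] gave stability criteria for exponential and phase-type times. These models have no cancellation.

*2) Simultaneous release:* The 2-barrier system is a multiserver-job queue. Explicit thresholds are known for two exponential classes [6], and asymptotics are known when jobs need one server or all of them [7]. Baccelli et al. [8] express the general threshold as a subadditive growth rate, using the saturation rule [9]. We start from the same rule and evaluate the growth rate for our model.

*3) Staggered starts:* The closest result is by Wu et al. [10], on identical jobs with a known, growing memory profile. They show that evenly spaced starts are optimal and that the memory needed for a given rate is a sum of ceilings. They also consider variants, including random early termination. Up to time reversal, their deterministic formula is the function $S_0$ below, and our proof of Theorem 2 uses a relative of their window argument. Our main results concern the range $s/k\to\infty$, where the randomness of the profiles eventually invalidates that formula.

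## II. Stability with a Start Barrier and Redundant Tasks

Table I summarizes the conditions on the arrival rate $\lambda$. The notation and precise statements follow.

**Table I. Asymptotic stability conditions**

| Regime | Condition | Loss $L$ |
|---|---|---|
| $s\asymp k$ | $\mathsf E\lceil\lambda\min(Q,q)\rceil<s/k$ | depends on the shape of $F$ |
| $k\ll s\ll k^{3/2}$ | $\lambda m_1+\frac\beta2+(1-\beta)\lceil\lambda q\rceil<s/k$ | wave between $\frac l2$ and $k-\frac l2$ |
| $s\asymp k^{3/2}$ | $\lambda m_1+\frac\beta2+(1-\beta)\Gamma_{\beta,\sigma}(\lambda q)<s/k$ | determined by $\Gamma_{\beta,\sigma}$ |
| $s\gg k^{3/2}$ | $\lambda\,\mathsf EJ+\frac{k-1}2<s$ | $\frac{k-1}2$ |

### A. System Model

Job $n$ has task times $Q_{n,1},\dots,Q_{n,k}$. All task times are iid and positive, with distribution $F$ and finite mean. Write $\bar F=1-F$. The duration $Y_n$ of job $n$ is its $l$th smallest task time. Task $i$ holds a worker for time $Z_{n,i}=\min(Q_{n,i},Y_n)$, and the job uses total worker time $J_n=\sum_iZ_{n,i}$. Its **profile** is
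$$G_n(t)=\#\{i:Z_{n,i}>t\},\qquad t\in\mathbb R,$$
so $G_n(t)=k$ for $t\le0$. We drop indices for a generic job or task, and extend the job sequence to $n\le0$ when convenient.

For a sequence $U$ of start times, let
$$\mathcal T_n(U)=\inf\Big\{t:\sum_{j<n}G_j(t-U_j)\le s-k\Big\},$$
where the sum covers the indices at which $U$ is defined. This map is nondecreasing in $U$ and commutes with adding a constant. With arrival times $A(n)$ and service in arrival order, the start times are $V_n=\max\{A(n),\mathcal T_n(V)\}$ for $n\ge1$.

Let $D_n=\max_{j\le n}(V_j+Y_j)$. This time of last activity is at least $A(n)$, is monotone in the arrival times, and shifts with them. Jobs arriving after the system empties are unaffected by earlier jobs. These are the hypotheses of the saturation rule [9], which gives two conclusions:

- In the **saturated** system $A\equiv0$, $D_n/n$ converges a.s. and in mean to a constant $\gamma$.
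- With stationary ergodic arrivals of rate $\lambda$, independent of the tasks, the queue is stable if $\lambda<\lambda^*:=1/\gamma$ and unstable if $\lambda>\lambda^*$.

From now on the system is saturated. Note that $V_n$ depends only on the jobs before $n$. We have $0\le D_n-V_n\le\max_{j\le n}Y_j=o(n)$, so $V_n/n\to\gamma$, both a.s. and in mean.

Let $N(t)$ count the starts up to time $t$. Then $\sum_{j\le N(t)}\min(Z_{j,1},1)\le s(t+1)$, so $N(t)$ is bounded by a renewal count. Hence $N(t)/t\to\lambda^*$ in mean as well as a.s.

Let $I(t)\in\{0,\dots,k-1\}$ be the number of idle workers. Counting worker time shows that its long-run average is
$$L=s-\lambda^*\,\mathsf EJ .\tag{1}$$
The maximum stable utilization is $1-L/s$.

### B. Main Result

The critical regime needs one new object. It describes how deviations from evenly spaced starts pass from one generation of jobs to the next.

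**Definition 1 (Noisy ceiling).** Let $0<\beta<1$. For a real sequence $a=(a_i)_{i\in\mathbb Z}$ with $a_i=o(|i|)$, put
$$K_a(t)=\#\{i>0:i+a_i\le t\}-\#\{i\le0:i+a_i>t\},$$
$$P_a(t)=\beta t+(1-\beta)K_a(t),\qquad \Psi(a)_n=\min\{t:P_a(t)\ge n\}-n .$$
A *trajectory* starts from a constant sequence $u^0$ and obeys $u^{g+1}=\Psi(u^g+y^g)$, where the $y_i^g$ are iid copies of an integrable variable $y$. Let $u^g[d]$ be the trajectory with $u^0=0$ and $y\sim\mathcal N(d,\sigma^2)$. Define
$$\Gamma_{\beta,\sigma}(d)=\frac{\beta}{1-\beta}\,\sup_{d'<d}\ \limsup_{g\to\infty}\mathsf E\,u_0^g[d'].$$

One can read $i+a_i$ as the cancellation times and $P_a$ as the cumulative number of freed workers, in units of $k$.

We now let $s\to\infty$, with $2\le l\le k\le s$ depending on $s$ and with $F$ fixed. The assumptions are:

- **(A1)** $F$ has a finite mean and a density $f$ of bounded variation on $\mathbb R$.
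- **(A2)** $l/k\to\beta_0\in(0,1)$, and $f$ is continuous and positive at a point $q_0$ with $F(q_0)=\beta_0$.

These allow exponential, shifted exponential, uniform, lognormal and finite-mean Pareto tasks. Under (A2), set
$$\beta=\frac lk,\qquad q=F^{-1}(\beta),\qquad m=\mathsf E\min(Q,q),\qquad m_1=m-(1-\beta)q,$$
$$\sigma=\frac{s}{k^{3/2}}\cdot\frac{\sqrt{\beta(1-\beta)}}{m\,f(q)} .$$

**Theorem 1 (Stability limit).** *Assume (A1), and in (a)–(c) also (A2).*

*(a) Let $s/k\to r<\infty$, and put $S_0(\lambda)=\mathsf E\lceil\lambda\min(Q,q_0)\rceil$ for $\lambda\ge0$. Every limit point of $\lambda^*$ lies between $\sup\{\lambda:S_0(\lambda)<r\}$ and $\sup\{\lambda:S_0(\lambda)\le r\}$. These bounds agree for all but countably many $r$. They agree for all $r>1$ if $F$ is strictly increasing on $[0,q_0)$.*

*(b) Let $s/k\to\infty$ and $s=O(k^{3/2})$. Put*
$$S(\lambda)=\lambda m_1+\frac\beta2+(1-\beta)\Gamma_{\beta,\sigma}(\lambda q),\qquad \lambda_\circ=\sup\{\lambda:S(\lambda)\le s/k\}.$$
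*Then $\lambda^*=\lambda_\circ+o(1)$ and $L=s-km\lambda_\circ+o(k)$. If $s=o(k^{3/2})$, the same holds with $\lceil\cdot\rceil$ in place of $\Gamma_{\beta,\sigma}$.*

*(c) Let $s/k^{3/2}\to\infty$, where $k$ may be bounded. Then $L=(k-1)/2+o(k)$.*

*(d) Let $l/k\to1$, as in a system without redundancy. Then (a) holds with $q_0=\infty$, and $L=(k-1)/2+o(k)$ whenever $s/k\to\infty$.*

The error $o(1)$ in (b) is additive, although $\lambda^*\to\infty$. This is the precision needed to see the loss.

### C. Bounds for Finite Systems and Wide Jobs

For $\tau>0$ let $B_\tau=\sum_{j\ge0}G_{-j}(j\tau)$. This is the occupancy, just after a start, of an unlimited cluster that starts a job every $\tau$ time units. Its mean is $k\,\mathsf E\lceil Z/\tau\rceil$.

**Theorem 2 (Finite systems).** *For all $l\le k\le s$, every $F$ with finite mean and every $\tau>0$,*
$$\tau\,\mathsf P[B_\tau>s]\ \le\ \gamma\ \le\ \tau/\mathsf P[B_\tau\le s].$$

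*Proof.* The sequence $B^{(n)}=\sum_{j\ge0}G_{n-j}(j\tau)$ is stationary and ergodic.

For the upper bound, offer job $n\ge1$ at time $n\tau$, and discard it if fewer than $k$ workers are free. It is admitted whenever $B^{(n)}\le s$. Admission depends only on earlier jobs, so the admitted jobs are iid with the original law. By monotonicity and induction, the saturated system fed with these jobs starts each of them no later.

For the lower bound, call $n$ a record if $n\tau-V_n\ge j\tau-V_j$ for all $1\le j\le n$. At a record,
$$s\ge\sum_{j=1}^nG_j(V_n-V_j)\ge\sum_{j=1}^nG_j((n-j)\tau).$$
The last sum equals $B^{(n)}$ for all large $n$, because $\sup_{j\le0}(Y_j+j\tau)<\infty$ a.s. So records have upper density at most $\mathsf P[B_\tau\le s]$. The running maximum of $n\tau-V_n$ grows only at records, by at most $\tau$ each time. Hence $\tau-\gamma\le\tau\,\mathsf P[B_\tau\le s]$. ∎

*Proof of Theorem 1(a), including the case $l/k\to1$.* Let $X(t)=\#\{i:Q_i>t\}$. Then $G(t)=X(t)\mathbf 1\{X(t)>k-l\}$. So $G(t)/k\to\bar F(t)\mathbf 1\{t<q_0\}$ in mean for $t\ne q_0$. Also $\mathsf EG(t)/k\le\bar F(t)$.

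By dominated convergence, $B_{1/\lambda}/k$ converges in mean to
$$\sum_{0\le j<\lambda q_0}\bar F(j/\lambda)=S_0(\lambda)$$
unless $\lambda q_0$ is an integer. Theorem 2 now gives both bounds. They differ only if the monotone function $S_0$ equals $r$ on an interval. Finally, $S_0\le1$ for $\lambda\le1/q_0$, and beyond that point the term $j=1$ is strictly increasing when $F$ is. ∎

## III. Properties of the Noisy Ceiling

Put $\alpha=2(1-\beta)/(2-\beta)<1$ and $[a]_\kappa=\sup_i(|a_i|-\kappa|i|)$. Part (iii) below follows the familiar link between order preservation and $L^1$ contraction [11].

**Lemma 1 (One generation).** *The map $\Psi$ is nondecreasing and commutes with index shifts. Moreover:*

*(i) $\Psi(a+c)\le\Psi(a)+c$ for $c\ge0$, and $\Psi(a+1/\beta)_n=\Psi(a)_{n-1}+(1-\beta)/\beta$.*

*(ii) $[\Psi(a)]_{\alpha\kappa}\le\alpha([a]_\kappa+1)$ for $0\le\kappa\le1/2$. In particular, $\Psi$ preserves sublinear growth.*

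*(iii) If $a,a'$ are jointly stationary and $c\ge0$, then*
$$\mathsf E(\Psi(a)_0-\Psi(a')_0-c)^+\le\mathsf E(a_0-a_0'-c)^+.$$

*Proof.* Monotonicity is immediate. Replacing $a_i$ by $a_{i+1}$ turns $P_a(t)$ into $P_a(t+1)-1$, which gives the shift property. Part (i) follows from $P_{a+c}(t)=P_a(t-c)+\beta c$.

For (ii), let $b=[a]_{1/2}$ and $x=\alpha(b+1)$, so that $\beta x=2(1-\beta)(b+1-x)$. Since $|a_i|\le b+|i|/2$, both $K_a(-x)$ and $-K_a(x)$ are less than $2(b+1-x)$. Thus $P_a(-x)<0<P_a(x)$ and $|\Psi(a)_0|\le x$. Shifting indices gives $|\Psi(a)_n|\le\alpha([a]_\kappa+\kappa|n|+1)$.

For (iii), part (i) reduces the claim to $c=0$. Because $K_a$ and $K_{a'}$ are integer valued,
$$\begin{aligned}\#\{n:n+\Psi(a')_n\le t<n+\Psi(a)_n\}&=(\lfloor P_{a'}(t)\rfloor-\lfloor P_a(t)\rfloor)^+\\&\le(K_{a'}(t)-K_a(t))^+\\&\le\#\{i:i+a_i'\le t<i+a_i\}.\end{aligned}$$
Integrate over $t\in[0,1)$, take expectations and use stationarity. ∎

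**Lemma 2 (Many generations).** *Let $\beta$ stay in a compact subset of $(0,1)$, let $\sigma\ge0$ be bounded, and write $\Gamma=\Gamma_{\beta,\sigma}$.*

*(i) Consider a sequence of trajectories, observed at steps $g\to\infty$ with $\alpha^gu^0\to0$. Suppose that $d$ and $\mathsf E|y|^3$ are bounded, and that $\mathsf E|y-d-\sigma\xi|\to0$ for some coupling with a standard normal $\xi$. Then, for each fixed $\varepsilon>0$,*
$$\Gamma(d-\varepsilon)-o(1)\le\frac\beta{1-\beta}\,\mathsf Eu_0^g\le\Gamma(d+\varepsilon)+o(1).$$

*(ii) $\Gamma$ is nondecreasing, $\Gamma(d+1)=\Gamma(d)+1$, and $\Gamma(d)-d$ is uniformly bounded. Also $\Gamma_{\beta,0}(d)=\lceil d\rceil$.*

*Proof.* Let $\kappa=(1-\alpha)/2$. Lemma 1(ii) gives
$$[u^{g+1}]_{\alpha/2}\le\alpha\big([u^g]_{\alpha/2}+[y^g]_\kappa+1\big).$$
The noise term satisfies
$$\mathsf E[y^g]_\kappa^2\le\sum_i\mathsf E\big((|y|-\kappa|i|)^+\big)^2\le\mathsf Ey^2+\mathsf E|y|^3/\kappa .$$
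Therefore
$$\big(\mathsf E|u_0^g|^2\big)^{1/2}\le\alpha^g|u^0|+C.\tag{2}$$

Take two trajectories $u,v$ with noises $y,y'$, observed at steps $g,g'$. Couple their last $p$ noise layers as iid pairs, and put $\eta=\mathsf E(y-y'+\delta)^+$ for some $\delta>0$. By Lemma 1(iii), for $c\ge0$,
$$\mathsf E(u_0^g-v_0^{g'}-c)^+\le\mathsf E(u_0^{g-1}-v_0^{g'-1}-c-\delta)^++\eta .$$
Iterate $p$ times from $c=0$, and use (2) with $(x-c)^+\le x^2/(4c)$. Once $\alpha^{g-p}|u^0|$ and $\alpha^{g'-p}|v^0|$ are at most 1, this gives
$$\mathsf Eu_0^g-\mathsf Ev_0^{g'}\le C/(p\delta)+p\eta.\tag{3}$$

For the upper bound in (i), let $v$ be the Gaussian trajectory with mean $d+\varepsilon/2$, and take $\delta=\varepsilon/2$. Then $\eta\to0$. Let $g'\to\infty$, then pass along the sequence, then let $p\to\infty$. For the lower bound, exchange the roles and use the Gaussian trajectory with mean $d-\varepsilon$. Its upper limit in mean is at least $\frac{1-\beta}{\beta}\Gamma(d-\varepsilon)$, because $u^g[d]$ is stochastically nondecreasing in $d$.

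By definition $\Gamma$ is nondecreasing and left-continuous. It is uniformly bounded on $[0,1]$ by (2). At a continuity point $d$, part (i) shows that $\frac\beta{1-\beta}\mathsf Eu_0^g\to\Gamma(d)$ for $\mathcal N(d,\sigma^2)$ noise and every constant initial value.

By Lemma 1(i), $u^g[d]+(1-\beta)/\beta$ has the law of step $g$ of a Gaussian trajectory with mean $d+1$. This proves $\Gamma(d+1)=\Gamma(d)+1$ outside a countable set, and then everywhere by left-continuity. If $\sigma=0$ and $0<d<1$, the constant $(1-\beta)/\beta$ is a fixed point of $u\mapsto\Psi(u+d)$. So $\Gamma_{\beta,0}=1$ on $(0,1]$. ∎

## IV. Stability up to the Critical Scale

We prove Theorem 1(b) by building two trial schedules from $\Psi$. Apart from rare exceptions, the first never starts a job too early and the second never starts one too late.

### A. Comparison with a Trial Schedule

**Lemma 3 (Comparison).** *Let $U_n=(n+u_n)\tau$ for $n\in\mathbb Z$, where $u_n$ is a fixed bounded function of jobs $n-1,n-2,\dots$. Then*
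$$-\mathsf E(U_0-\mathcal T_0(U))^+\le\gamma-\tau\le\mathsf E(\mathcal T_0(U)-U_0)^+ .$$

*Proof.* Let $e_n=(\mathcal T_n(U)-U_n)^+$. Monotonicity and induction give $V_n\le U_n+\tau\sup|u|+\sum_{j=1}^ne_j$. The ergodic theorem yields the upper bound.

Now let $e_n=(U_n-\mathcal T_n(U))^+$ and
$$c_n=\sup_{j\le0}(U_j+Y_j)^++\sum_{j=1}^{n-1}e_j,$$
which is a.s. finite. We show by induction that $V_n\ge U_n-c_{n+1}$. Under $U$, all jobs $j\le0$ have ended by time $V_n+c_n$. The induction hypothesis therefore gives
$$\sum_{j<n}G_j(V_n+c_n-U_j)\le\sum_{1\le j<n}G_j(V_n-V_j)\le s-k .$$
Thus $U_n-e_n\le\mathcal T_n(U)\le V_n+c_n$, as required. Apply the ergodic theorem again. ∎

### B. Constructing the Schedules

Assume the hypotheses of (b), and let $\lambda$ be any sequence with $\lambda=s/(km)+O(1)$. Put
$$\tau=1/\lambda,\qquad M=\lfloor\lambda q\rfloor,\qquad d=\lambda q-M,\qquad \ell=\lceil\ln M\rceil .$$
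Then $M\asymp\lambda\to\infty$ and $M=O(\sqrt k)$. Call an event **rare** if its probability is $O(M^{-p})$ for every $p$.

We need three facts about the job duration. First, Hoeffding's inequality and (A2) give constants $c,x_0>0$ with
$$\mathsf P[|Y-q|>x]\le2e^{-ckx^2},\qquad 0\le x\le x_0.\tag{4}$$
Second, $\mathsf EY^3=O(1)$, because $t\bar F(t)\le\mathsf EQ$ and
$$\mathsf P[Y>t]\le\bar F(t)^3\binom k3\Big/\binom{k-l+1}3 .$$
Third, the binomial central limit theorem shows that $\sqrt k(Y-q)$ converges in law to $\mathcal N(0,\beta_0(1-\beta_0)/f(q_0)^2)$. By the first two facts it is bounded in $L^2$.

Let $y_n$ be $\lambda Y_n-M$, clipped to $[-\ell,\ell]$. By (4), clipping is rare and $\mathsf E|y_n|^3=O(1)$. By the third fact, there is a coupling with
$$\mathsf E|y_n-d-\sigma\xi|\to0.\tag{5}$$
If $s=o(k^{3/2})$, then (5) also holds with $\sigma$ replaced by 0, and so does the rest of this section.

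Define $(\Theta u)_n=\Psi(u+y)_{n-M}$ and $b=\alpha(\ell+1)/(1-\alpha)=O(\ell)$. By Lemma 1(ii) with $\kappa=0$, the monotone map $\Theta$ preserves the set of sequences bounded by $b$. Starting from constant sequences, put
$$u^+=\Theta^\ell(b),\qquad u^-=\Theta^\ell(-b).$$
The first iteration decreases and the second increases, so
$$\Theta u^+\le u^+,\qquad \Theta u^-\ge u^-.\tag{6}$$

On these bounded sequences, $\Psi(u+y)_n$ uses only entries within distance $2b+\ell$ of $n$. Hence $u_n^\pm$ is a function of
$$y_{n-pM+i},\qquad 1\le p\le\ell,\quad |i|\le R:=\ell(2b+\ell)=O(\ell^2).\tag{7}$$
For large $M$ these $\ell$ blocks are disjoint and precede $n$, and each level of the iteration uses its own block. So $u_0^\pm$ has the law of a coordinate at step $\ell$ of a trajectory in Definition 1. Since $\alpha^\ell b\to0$, Lemma 2(i) applies to it.

### C. Occupancy under a Trial Schedule

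Let $u$ be $u^+$ or $u^-$, and let $U_n=(n+u_n)\tau$. If job 0 starts at time $x\tau$, the number of workers needed is
$$B(x)=k+\sum_{j\ge1}G_{-j}(t_j),\qquad t_j=(j+x-u_{-j})\tau .$$
Thus $\mathcal T_0(U)\le x\tau$ if and only if $B(x)\le s$. Put $a_i=u_{i-M}+y_{i-M}$, so that $\Psi(a)_0=(\Theta u)_0$. Also put
$$S^\pm=(1-\beta)M+\lambda m_1+\beta/2+\beta\,\mathsf Eu_0^\pm .$$

**Lemma 4 (Occupancy).** *For each fixed $\delta>0$, outside a rare event,*
$$\sup_{|x|\le b+1}\big|B(x)/k-S^\pm+P_a(x)\big|\le\delta .$$

*Proof.* Split the profile as
$$G(t)=(k-l)\mathbf 1\{t<Y\}+H(t),\qquad H(t)=(l-\#\{i:Q_i\le t\})^+ .$$

*Active jobs.* The probability that some job $-j$ with $j>2M$ contributes to $B(x)$ for some $|x|\le b+1$ is at most $\lambda\,\mathsf E(Y-3q/2)^+$. This is exponentially small in $k$, by (4) and Cauchy–Schwarz. Exclude this event, and also clipping among jobs $-1,\dots,-2M$.

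With $i=M-j$, the condition $t_j<Y_{-j}$ then reads $i+a_i>x$. Including job 0, exactly $M-K_a(x)$ jobs are active. Hence
$$B(x)/k=(1-\beta)(M-K_a(x))+\beta+\sum_{j=1}^{2M}H_{-j}(t_j)/k.\tag{8}$$

*Task fluctuations.* Fix $x$, and let $\bar h=\mathsf EH/k$ and $h=(\beta-F)^+$. By (7), $t_j$ is determined by the jobs before $-j$. So the terms $H_{-j}(t_j)/k-\bar h(t_j)$ are martingale differences in job order.

Changing one task changes such a term by at most $1/k$. Its conditional moment generating function is therefore at most $e^{\theta^2/(8k)}$ [12]. The sum of the terms exceeds any fixed $\varepsilon$ in absolute value with probability at most $2e^{-\varepsilon^2k/M}$, which is rare.

*Bias.* For a centered variable $X$ and a constant $c$,
$$0\le\mathsf E(c+X)^+-c^+\le\min\{\mathsf E|X|,\ \mathsf EX^2/(4|c|)\}.$$
Apply this to the empirical distribution function of a job, with $c=\beta-F(t)$. By (A2),
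$$\bar h(t)-h(t)=\begin{cases}O(k^{-1/2}),&|t-q|\le k^{-1/4},\\ O(k^{-3/4}),&\text{otherwise.}\end{cases}\tag{9}$$
Only $O(Mk^{-1/4}+\ell)$ of the $t_j$ fall in the first case. The total bias is thus $o(1)$.

*Linearization.* The derivative $h'=-f\mathbf 1_{(0,q)}$ has uniformly bounded variation. For $j\ge1$ let $w_j=h((j-1)\tau)-h(j\tau)$. These weights are nonnegative and $O(1/M)$, vanish for $j>M+1$, and sum to $\beta$.

For $|z|\le2b+1$, the quantity $|h((j+z)\tau)-h(j\tau)+zw_j|$ is at most $|z|\tau$ times the oscillation of $h'$ within $(2b+1)\tau$ of $j\tau$. These errors sum to $O(\ell^2/M)$. Since $\int_0^\infty h=m_1$, the trapezoid rule gives $\sum_{j\ge0}h(j\tau)=\lambda m_1+\beta/2+O(\tau)$. Therefore
$$\beta+\sum_{j=1}^{2M}h(t_j)=\lambda m_1+\frac\beta2-\beta x+\sum_jw_ju_{-j}+o(1).$$

*Averaging.* By (7), $u_{-j}$ and $u_{-j'}$ depend on disjoint sets of jobs unless $j-j'$ is within $2R$ of a multiple of $M$. Greedy coloring splits $\{1,\dots,M+1\}$ into $O(\ell^2)$ classes, each indexing independent variables. Hoeffding's inequality in each class gives
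$$\mathsf P\Big[\Big|\sum_jw_ju_{-j}-\beta\,\mathsf Eu_0\Big|>\varepsilon\Big]\le C\ell^2e^{-c\varepsilon^2M/\ell^6},$$
so this event is rare.

We have now approximated the sum in (8), for each fixed $x$, by a linear function of slope $-\beta$. The sum is monotone in $x$. A union bound over a grid of $O(\ell/\delta)$ points makes the approximation uniform, which proves the lemma. ∎

### D. Proof of Theorem 1(b)

By Lemma 2(ii), $S$ is increasing and $\lambda_\circ=s/(km)+O(1)$. Also $m_1$ has a positive limit. Fix $\varepsilon>0$. Lemma 2 and (5) give
$$S^+\le S(\lambda+\varepsilon)-\varepsilon m_1+o(1),\qquad S^-\ge S(\lambda-\varepsilon)+\varepsilon m_1-o(1).$$

First take $\lambda=\lambda_\circ-2\varepsilon$ and $u=u^+$. Then $S^+\le s/k-\varepsilon m_1+o(1)$, and (6) gives $P_a(u_0)\ge0$. By Lemma 4, outside a rare event $B(u_0)\le s$, that is, $\mathcal T_0(U)\le U_0$.

Next take $\lambda=\lambda_\circ+2\varepsilon$ and $u=u^-$. Then $S^-\ge s/k+\varepsilon m_1-o(1)$, and (6) gives $P_a(x)<0$ for $-b-1\le x<u_0$. Outside a rare event $B(x)>s$ for all these $x$, so $\mathcal T_0(U)\ge U_0$.

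It remains to bound the effect of the rare events. We always have
$$-(s/k+2b)\tau\le\mathcal T_0(U)-U_0\le2b\tau+\sup_{j\ge1}(Y_{-j}-j\tau)^+ .$$
The left bound holds because $\lfloor s/k\rfloor$ profiles at their full value $k$ sum to more than $s-k$. The supremum on the right has second moment at most $\lambda\,\mathsf EY^3=O(M)$.

Cauchy–Schwarz and Lemma 3 now give $\gamma\le\tau+O(M^{-3})$ in the first case, and $\gamma\ge\tau-O(M^{-3})$ in the second. Hence $|\lambda^*-\lambda_\circ|\le2\varepsilon+o(1)$, and $\varepsilon$ was arbitrary.

Finally, $\mathsf EJ/k=(1-\beta)\mathsf EY+\int_0^\infty\bar h$. The central limit theorem and the $L^2$ bound above give $\mathsf EY=q+o(k^{-1/2})$. By (9), the integral over $[0,2q]$ is $m_1+O(k^{-3/4})$. The rest is at most $\mathsf E(Y-2q)^+$, which is exponentially small. So $\mathsf EJ/k=m+o(k^{-1/2})$. Since $\lambda^*=O(\sqrt k)$, equation (1) gives the claim about $L$. ∎

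## V. Stability beyond the Critical Scale

We prove Theorem 1(c) and the rest of (d) together, writing $\beta_0=1$ in the latter case. Here we analyze the saturated system itself, and $\lambda$ denotes $\lambda^*=1/\gamma$. For a process $X$, let
$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathsf E|X(t)|\,dt .$$
This limit is always taken before $s\to\infty$.

On the event that a given task is not cancelled, its time has the density
$$f_k(t)=f(t)\,\mathsf P[\mathrm{Bin}(k-1,F(t))\le l-1],\qquad \int f_k=l/k .$$
By Markov's inequality, for large $s$,
$$f_k\ge\tfrac12f\,\mathbf 1\{F\le\beta_0/4\}.\tag{10}$$
In particular $\mathsf EZ$ is bounded away from zero, and $\lambda\asymp s/k$ by (1).

### A. Regularity of the Start Times

**Lemma 5 (Local start rate).** *There is a constant $C$ such that, for large $s$ and $0<\delta\le1$,*
$$\langle N(t)-N(t-\delta)-\lambda\delta\rangle\le C\sqrt{1+\lambda\delta}.$$

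*Proof.* Write $\hat g(\theta)=\int e^{-\mathrm i\theta t}g(t)\,dt$. Let $g_j=G_j\mathbf 1_{[0,\infty)}/k$ and
$$\chi(\theta)=\mathsf E\hat g_j(\theta)=(1-\mathsf Ee^{-\mathrm i\theta Z})/(\mathrm i\theta).$$
We claim that, uniformly in $s$,
$$|\chi(\theta)|\ge c/\max(1,|\theta|).\tag{11}$$
Near zero this holds because $\chi(0)=\mathsf EZ$ and $|\chi(\theta)-\chi(0)|\le\int_0^\infty\min(2,|\theta|t)\bar F(t)\,dt$. Away from zero, use $|\theta\chi(\theta)|\ge\int(1-\cos\theta t)f_k(t)\,dt$. This is bounded below by (10), continuity and the Riemann–Lebesgue lemma.

Fix $s$ and consider the first $n$ jobs. Define
$$e(t)=\sum_{j=1}^ng_j(t-V_j)-\lambda\chi(0)\mathbf 1_{[0,V_n)}(t).$$
By (1), $e=(L-I)/k$ on $[0,V_n)$. On $[V_n,D_n)$ we have $|e|\le s/k$, and elsewhere $e=0$. Thus $\mathsf E\|e\|_2^2\le n\gamma+o(n)$.

Taking transforms gives
$$\chi\cdot\Big(\sum_{j=1}^ne^{-\mathrm i\theta V_j}-\lambda\hat{\mathbf 1}_{[0,V_n)}\Big)=\hat e-\mathcal M+\lambda(\chi(0)-\chi)\hat{\mathbf 1}_{[0,V_n)},\tag{12}$$
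where $\mathcal M=\sum_{j=1}^ne^{-\mathrm i\theta V_j}(\hat g_j-\chi)$. Its terms are martingale differences, so $\mathsf E|\mathcal M|^2\le n\,\mathsf E|\hat g_1|^2$.

Multiply (12) by $\hat{\mathbf 1}_{[0,\delta)}/\chi$, which is uniformly bounded by (11). The left side becomes the transform of a function that equals $N(t)-N(t-\delta)-\lambda\delta$ on $[\delta,V_n)$. The three terms on the right then have the following expected squared $L^2$ norms.

- The first is at most $Cn\gamma+o(n)$.
- The second is at most $Cn\delta$. On $|\theta|\le1$ the multiplier is $O(\delta)$ and $\int\mathsf E|\hat g_1|^2\le2\pi\,\mathsf EQ$. On $|\theta|>1$ use $|\hat g_1|\le2/|\theta|$ and $\int|\hat{\mathbf 1}_{[0,\delta)}|^2=2\pi\delta$.
- The third is $o(n)$. For every $\varepsilon>0$ it is at most $C\lambda^2\big(\mathsf EV_n\sup_{|\theta|\le\varepsilon}|\chi(0)-\chi(\theta)|^2+1/\varepsilon\big)$.

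By Plancherel's theorem,
$$\mathsf E\int_{[\delta,V_n)}|N(t)-N(t-\delta)-\lambda\delta|^2dt\le Cn\gamma(1+\lambda\delta)+o(n).$$
Take $n=\lceil2\lambda T\rceil$ and apply Cauchy–Schwarz on $\{V_n\ge T\}$. The complementary event has vanishing probability. Its contribution to the time average vanishes because $N(T)/T$ converges in mean. ∎

Consider a sequence of functions $\varphi$, indexed by $s$ and supported on $[0,\infty)$. Call it **flat** if $\|\varphi\|_1$ is bounded and, for every fixed $w$,
$$\sup_{0\le x\le w\gamma}\|\varphi(\cdot-x)-\varphi\|_1\to0 .$$

**Corollary 1.** *For a flat sequence, $\big\langle\gamma\sum_{j\ge1}\varphi(t-V_j)-\int\varphi\big\rangle\to0$.*

*Proof.* Every integrable $\varphi$ on $[0,\infty)$ satisfies $\langle\gamma\sum_j\varphi(t-V_j)\rangle\le\|\varphi\|_1$. At a cost of $o(1)$, we may therefore replace $\varphi$ by $\varphi*\delta^{-1}\mathbf 1_{[0,\delta)}$ with $\delta=w\gamma$. The expression becomes
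$$\frac1w\int\varphi(x)\,[N(t-x)-N(t-x-\delta)-w]\,dx .$$
Lemma 5 bounds its average by $C\|\varphi\|_1\sqrt{1+w}/w$. Let $w\to\infty$. ∎

### B. Distribution of the Idle Workers

By passing to subsequences, we may assume that $k$ and $l$ are constant or that $k\to\infty$. Fix an integer $p\ne0$, not divisible by $k$ in the constant case. Put
$$\omega=e^{2\pi\mathrm ip/k},\qquad \eta=\omega^{1-l}-\omega,\qquad \psi=\lim_{s\to\infty}\,[\,l(\omega-1)+\eta\,].$$
For constant $k$, $\psi=(l-1)(\omega-1)+\omega^{1-l}-1$ has negative real part, since $l\ge2$. For $k\to\infty$, $\psi=2\pi\mathrm ip\beta_0+e^{-2\pi\mathrm ip\beta_0}-1$. In both cases $\operatorname{Re}\psi\le0$ and $\psi\ne0$.

The next proof follows the martingale approach to Poisson limits for dependent events [13].

**Lemma 6 (Increments).** *For each fixed $z>0$, $\big\langle\mathsf E\,\omega^{I(t)-I(t-z\gamma)}-e^{z\psi}\big\rangle\to0$.*

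*Proof.* Put $x=z\gamma$ and let $t\ge x$. Starts do not change $I$ modulo $k$. Hence
$$\omega^{I(t)-I(t-x)}=\prod_{j\ge1}\zeta_j,\qquad \zeta_j=\omega^{G_j(t-x-V_j)-G_j(t-V_j)} .$$
Given the earlier jobs, $\zeta_j$ has mean $1+\phi_j$, where $\phi_j=\phi(t-V_j)$ and $\phi(v)=\mathsf E\,\omega^{G(v-x)-G(v)}-1$.

We first show that $\lambda\phi$ is flat. For one job, let $\nu$ count the task completions at ages in $(v-x,v]$, and let $\kappa=\mathbf 1\{v-x<Y\le v\}$. Then $G(v-x)-G(v)=\nu+(k-l)\kappa$, and
$$\big|\omega^{\nu-l\kappa}-1-(\omega-1)\nu-\eta\kappa\big|\le|\omega-1|^2\binom\nu2+2|\omega-1|\,\kappa(\nu-1).$$
Here $|\omega-1|=O(1/k)$, and
$$\int\mathsf E\,\nu(\nu-1)\,dv\le k^2\|f\|_\infty x^2,$$
$$\int\mathsf E\,\kappa(\nu-1)\,dv\le xk\,\mathsf P[Y-x<Q_1<Y]\le k\|f\|_\infty x^2 .$$
The last step holds because, on $\{Q_1<Y\}$, $Y$ is the $(l-1)$st smallest of the other task times. Writing $f_Y$ for the density of $Y$, we obtain
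$$\big\|\lambda\phi-[k(\omega-1)f_k+\eta f_Y]*\lambda\mathbf 1_{[0,x)}\big\|_1=O(\gamma).\tag{13}$$

The function $f_k$ is $f$ times a monotone function bounded by 1. Its variation is therefore bounded, and it is flat. For the term $\eta f_Y$ there are two cases.

- If $\beta_0=1$, then $|\eta|=|\omega^{k-l}-1|\to0$.
- If $\beta_0<1$, then $f_Y$ is $f$ times a Beta$(l,k-l+1)$ density evaluated at $F$. That density is unimodal with maximum $O(\sqrt k)$, so $f_Y$ has supremum and variation $O(\sqrt k)$. It is flat because $\gamma\sqrt k\asymp k^{3/2}/s\to0$.

Thus $\lambda\phi$ and $\lambda|\phi|$ are flat, and (13) gives $\int\lambda\phi\to z\psi$. The same two cases and the bound $|\phi|\le|\omega-1|\,\mathsf E\nu+|\eta|\,\mathsf E\kappa$ show that $\|\phi\|_\infty\to0$. With $C_0=1+\sup_s\|\lambda\phi\|_1$, Corollary 1 yields
$$\Big\langle\sum_j\phi_j-z\psi\Big\rangle\to0,\qquad \Big\langle\mathbf 1\Big\{\sum_j|\phi_j|>C_0\Big\}\Big\rangle\to0.\tag{14}$$

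Let $\Pi$ be the product of $\zeta_j/(1+\phi_j)$ over those $j$ with $\sum_{i\le j}|\phi_i|\le C_0$. Inclusion of $j$ is determined by earlier jobs. So $\Pi$ is the limit of a martingale that is bounded by $e^{2C_0}$ for large $s$, and $\mathsf E\Pi=1$.

On the event $\sum_j|\phi_j|\le C_0$,
$$\prod_j\zeta_j=\Pi\exp\Big(\sum_j\phi_j+O(\|\phi\|_\infty)\Big).$$
By (14), $\langle\prod_j\zeta_j-e^{z\psi}\Pi\rangle\to0$. Taking expectations proves the lemma. ∎

*Proof of Theorem 1(c) and (d).* For each $s$, let $I_s$ have a law that is a limit point of the time-averaged laws of $I(t)$. Then $\mathsf EI_s=L$.

Replacing $\omega^{I(t)}$ by $w^{-1}\int_0^w\omega^{I(t+z\gamma)}dz$ does not change its long-run average. Apply Cauchy–Schwarz, expand the square, and use Lemma 6 with bounded convergence. This gives
$$\limsup_{s\to\infty}|\mathsf E\,\omega^{I_s}|^2\le\frac2{w^2}\Big|\int_0^w(w-z)e^{z\psi}dz\Big|=\frac{2\,|e^{w\psi}-1-w\psi|}{w^2|\psi|^2}.$$
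The right side tends to 0 as $w\to\infty$. So every nontrivial Fourier coefficient vanishes in the limit.

For constant $k$, $I_s$ therefore converges to the uniform law on $\{0,\dots,k-1\}$. For $k\to\infty$, Weyl's criterion shows that $I_s/k$ converges to the uniform law on $[0,1]$. In both cases $L=(k-1)/2+o(k)$. ∎

## VI. Results for System Design

### A. Adding Workers

**Corollary 2 (Triangular wave).** *Assume (A1), (A2), $s/k\to\infty$ and $s=o(k^{3/2})$. Then $L/k=W(s/k)+o(1)$, where $W$ has period $m/q$ and interpolates linearly between the points*
$$\Big(\frac\beta2,\frac\beta2\Big),\qquad\Big(1-\frac\beta2,\,1-\frac\beta2\Big),\qquad\Big(\frac\beta2+\frac mq,\,\frac\beta2\Big).$$

*Proof.* Use Theorem 1(b) with the ordinary ceiling. At $\lambda=M/q$, for an integer $M$, the function $S$ jumps from $Mm/q+\beta/2$ to $Mm/q+1-\beta/2$. It is linear between jumps. Invert $S$ and evaluate $s/k-m\lambda_\circ$. ∎

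On each rising part of the wave, $\lambda^*=M/q+o(1)$ over a range of $k-l$ workers. The most efficient cluster sizes lie at the left ends of these plateaus, $s\approx Mkm/q+l/2$. There the loss is $l/2+o(k)$, less than the $k/2+o(k)$ lost without redundancy. The loss counts idle workers only, so time spent on cancelled tasks is a separate cost.

### B. Exponential Tasks

For task rate $\mu$ we have $m=\beta/\mu$, $q=-\ln(1-\beta)/\mu$ and
$$\sigma=\frac{s}{\sqrt{kl(k-l)}} .$$
The example computed in [1] has $k=16$ and $l=8$, so $\sigma=s/32$. For any fixed $2\le l\le k$, Theorem 1 gives the maximum utilization
$$1-\frac{k-1}{2s}+o(1/s).$$
This does not depend on $l$. It proves that the curves with and without redundancy, which were observed to merge in [1], agree through order $1/s$.

Plateaus also occur as $l$ varies. Let $s=2k\to\infty$, and let $\varphi=(1+\sqrt5)/2$. For $2<\lambda q_0\le3$ we have $S_0(\lambda)=1+e^{-\mu/\lambda}+e^{-2\mu/\lambda}$, which equals 2 when $e^{\mu/\lambda}=\varphi$. Theorem 1(a) gives
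$$\lambda^*\to\frac{\mu}{\ln\varphi}\approx2.078\,\mu\qquad\text{for all }\ 1-\varphi^{-2}<\beta_0<1-\varphi^{-3}.$$
In this limit, waiting for 76% of the tasks costs no job throughput compared with waiting for 62%.

## VII. Conclusions

Under (A1) and (A2), we have found the asymptotic stability limit of 1-barrier $(s,k,l)$ systems at every scale of the job width, apart from at most countably many limiting ratios $s/k$, where we have two-sided bounds. For $k\ll s\ll k^{3/2}$, cancellation produces throughput plateaus and an oscillating loss. For $s\gg k^{3/2}$ the barrier costs $(k-1)/2+o(k)$ workers, whatever the task distribution and the redundancy. The noisy ceiling $\Gamma_{\beta,\sigma}$ describes the scale in between.

For $\sigma>0$ this function is defined by a limit, and we have no closed form for it. Apart from Theorem 2, the results are asymptotic and come without convergence rates. Mixed job widths and waiting times are not treated.
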